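# Exact failure rates of smooth-threshold estimating equations for longitudinal logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth-threshold generalized estimating equations (SGEE) of Li, Lian, Feng and Zhu (2013) have a consistent solution, and select the true model, with probability tending to one. We determine how fast these probabilities can tend to one. We treat marginal logistic models of fixed dimension with at least three positively correlated responses per subject, under a mild lower bound on the probabilities of the response patterns. The covariates are independent over time and centered normal or, more generally, power exponential. The working correlation is exchangeable or AR(1).

For normal covariates, the probability that the initial equations have no root with a positive definite working correlation, in a fixed ball containing the true parameter, is $\exp\{-(2J+o(1))(\log n)^2/\tau^2\}$. Here $\tau^2$ is the variance of the linear predictor. Under working independence the probability is exponentially small. For the exchangeable structure, $J=1$ if the correlation is fixed at a positive value, $J=1/2$ if it is estimated with the scale parameter held at its true value, and $J=2$ if the scale is estimated as well. For polynomial tuning sequences we also find the exact exponents of the selection and estimation errors. A simple safeguard gives stretched exponential rates with the same limit law.

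*Keywords:* Generalized estimating equations; Longitudinal data; Large deviations; Nuisance parameter; Oracle property

## 1. Introduction

Generalized estimating equations (GEE; Liang and Zeger, 1986) are the standard method for marginal regression with repeated binary responses. They involve a correlation parameter $\alpha$ and a scale parameter $\phi$. In first-order theory, it does not matter whether these are estimated or replaced by their limits.

Let $Y_i=(y_{i1},\dots,y_{im})^T$ be the binary responses of subject $i$, and let $X_i=(x_{i1},\dots,x_{im})^T$ be the $m\times p$ covariate matrix. We consider the model

$$P(y_{it}=1\mid X_i)=\mu(x_{it}^T\beta_0),\qquad \mu(\eta)=\frac1{1+e^{-\eta}},\qquad i=1,\dots,n,\ t=1,\dots,m. \tag{1.1}$$

Building on Ueki (2009), Li et al. (2013) proposed the SGEE for selecting the nonzero components of $\beta_0$. They took particular care over the estimation of $\alpha$ and $\phi$. Their Theorem 1 gives a consistent solution, and their Theorem 2 gives selection consistency and the oracle limit law. Neither gives a rate for the probability of failure.

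Existence and consistency of GEE roots were also studied by Xie and Yang (2003), Balan and Schiopu-Kratina (2005) and, for stochastic covariates, Dumitrescu and Schiopu-Kratina (2017). Wang (2011) allowed a diverging dimension, with success probabilities bounded away from zero and one. Crowder (1995) and Chaganty and Joe (2004) pointed out difficulties in estimating and interpreting $\alpha$. Touloumis (2026) described the collapse of the moment estimators under separation, where Pearson residuals become small. For ordinary logistic regression with normal covariates, exponential bounds on the failure probability are known (Chardon et al., 2024). We know of no earlier exact rate for the failure probability of logistic GEE with a nondiagonal working correlation.

In this paper we show that the exponential bounds do not carry over, and we find what replaces them. We work under conditions (C1)–(C4) below, which cover the normal covariate design in Example 2 of Li et al. (2013).

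First, we find the exact logarithmic rate at which the initial GEE estimator fails to exist in a bounded parameter set. This limits every rule for choosing the tuning parameters. Second, the rate depends on how the nuisance parameters are treated. For normal covariates and the exchangeable structure with estimated $\alpha$, estimating $\phi$ raises the failure probability to the power $4+o(1)$, although $\phi=1$ is known. Third, we find the exact rates for selection and for estimation. The latter contains a term that comes from the interaction of the smooth threshold with $\hat\phi$.

The failures are caused by a few very large Pearson residuals in one subject. Two classical ideas underlie the analysis: a heavy-tailed sum is large because of one large term (Nagaev, 1979), and self-normalization improves tails (Shao, 1997). Here self-normalization protects against one large residual but not against two. It is known that estimating a known nuisance parameter can reduce an asymptotic variance (Henmi and Eguchi, 2004). Our effect is different, since the asymptotic variance does not change.

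Section 2 sets out the equations and conditions. Section 3 states the exact rates. Section 4 discusses tuning and gives a safeguarded procedure. Section 5 concludes, and the proofs are in the Appendix.

## 2. Methodology

Let $\mathcal A_0=\{j:\beta_{0j}\ne0\}$ and $\sigma(\eta)=[\mu(\eta)\{1-\mu(\eta)\}]^{1/2}$. Write $\sigma_{it}(\beta)=\sigma(x_{it}^T\beta)$. The unscaled Pearson residual is

$$r_{it}(\beta)=\frac{y_{it}-\mu(x_{it}^T\beta)}{\sigma_{it}(\beta)}=\begin{cases}e^{-x_{it}^T\beta/2},&y_{it}=1,\\ -e^{x_{it}^T\beta/2},&y_{it}=0,\end{cases}$$

and $r_{it}$ without an argument means $r_{it}(\beta_0)$. Note that $Er_{it}^2=1$.

For both working structures, $d(\alpha)R(\alpha)^{-1}$ has diagonal entries $w_t(\alpha)$, entries $-\alpha$ on a set $\mathcal E$ of unordered pairs, and zeros elsewhere.

- **Exchangeable (CS).** Here $\mathcal E$ contains all pairs, $d=(1-\alpha)\{1+(m-1)\alpha\}$ and $w_t=1+(m-2)\alpha$. The matrix $R(\alpha)$ is positive definite exactly on $\mathcal I=(-1/(m-1),1)$.
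- **AR(1).** Here $\mathcal E$ contains the consecutive pairs, $d=1-\alpha^2$, $w_1=w_m=1$, and $w_t=1+\alpha^2$ otherwise. The corresponding interval is $\mathcal I=(-1,1)$.

On $\mathcal I$ we have $1/m\le w_t\le m$ and $0<d\le m$. The estimating function (2.3) of Li et al. (2013) is $U=T(\beta,\alpha)/\{\phi\, d(\alpha)\}$, where

$$T(\beta,\alpha)=\sum_{t=1}^m w_t(\alpha)S_t(\beta)+\alpha Z(\beta), \tag{2.1}$$

$$S_t(\beta)=\sum_{i}x_{it}\{\mu(x_{it}^T\beta)-y_{it}\},\qquad Z(\beta)=\sum_i\sum_{(s,t):\{s,t\}\in\mathcal E}x_{is}\,\sigma_{is}(\beta)\,r_{it}(\beta).$$

Put $Q_0(\beta)=\sum_{i,t}r_{it}(\beta)^2$ and $Q_1(\beta)=\sum_i\sum_{\{s,t\}\in\mathcal E}r_{is}(\beta)r_{it}(\beta)$. We compare three treatments of the nuisance parameters.

- **(V1)** $\hat\phi=1$, and $\hat\alpha$ is a fixed number in $(0,1)$.
- **(V2)** $\hat\phi=1$ and $\hat\alpha(\beta)=Q_1(\beta)/(n|\mathcal E|-p)$.
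- **(V3)** $\hat\phi(\beta)=Q_0(\beta)/(nm-p)$ and $\hat\alpha(\beta)=Q_1(\beta)/\{(n|\mathcal E|-p)\hat\phi(\beta)\}$.

Version (V3) is that of Li et al. (2013, Section 4.2).

For $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_p)$ with $\delta_j\in[0,1]$, the SGEE is $(I_p-\Delta)U+\Delta\beta=0$. With $\mathcal A=\{j:\delta_j<1\}$ and $G_j=\delta_j/(1-\delta_j)$, it reads

$$\beta_j=0\ \ (j\notin\mathcal A),\qquad T_j(\beta,\hat\alpha)+\hat\phi\,d(\hat\alpha)\,G_j\beta_j=0\ \ (j\in\mathcal A), \tag{2.2}$$

where $\hat\alpha$ and $\hat\phi$ are evaluated at $\beta$. We call a solution *admissible* if $\hat\alpha(\beta)\in\mathcal I$.

Fix any $K>\|\beta_0\|$ and let $\Theta=\{\|\beta\|\le K\}$. Let $\mathcal S_n$ be the set of admissible solutions in $\Theta$ for $\Delta=0$, that is, for the full-model GEE. The SGEE procedure takes an initial estimator $\hat\beta^{(0)}\in\mathcal S_n$ and sets

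$$\hat\delta_j=\min\{1,\lambda/|\hat\beta_j^{(0)}|^{1+\gamma}\}. \tag{2.3}$$

It therefore selects $\mathcal A=\{j:|\hat\beta^{(0)}_j|>\lambda^{1/(1+\gamma)}\}$. For polynomial sequences, the tuning conditions of Li et al. (2013) are

$$\lambda=n^{-\ell},\qquad \gamma>0,\qquad 1/2<\ell<(1+\gamma)/2. \tag{2.4}$$

We assume the following throughout.

- **(C1)** The subjects are independent and identically distributed, (1.1) holds, $p$ and $m\ge3$ are fixed, and $\beta_0\neq0$.
- **(C2)** The vectors $x_{i1},\dots,x_{im}$ are independent, with density proportional to $\exp\{-(x^T\Sigma^{-1}x)^{\theta/2}/\theta\}$ for some positive definite $\Sigma$ and some $\theta>1$. The case $\theta=2$ is $N_p(0,\Sigma)$.
- **(C3)** For some $C$, $P(Y_i=y\mid X_i)\ge\exp\{-C(1+\|X_i\|)\}$ for all $y\in\{0,1\}^m$.
- **(C4)** $\alpha_0:=|\mathcal E|^{-1}\sum_{\{s,t\}\in\mathcal E}E(r_{is}r_{it})>0$.

Condition (C3) implies $\alpha_0<1$, since discordant pairs have positive probability. As an example, let $y_{it}=1\{V_{it}\le\mu(x_{it}^T\beta_0)\}$ with uniform variables $V_{it}$ independent of $X_i$. Then (C3) and (C4) hold if the $V_{it}$ coincide within a subject with some probability in $(0,1)$ and are independent otherwise. The working correlation need not be correct.

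## 3. Asymptotic properties

Define

$$\tau^2=\beta_0^T\Sigma\beta_0,\qquad \omega_n=\frac1\theta\Big(\frac{2\log n}{\tau}\Big)^\theta .$$

We say that a sequence of events $E_n$ *has exponent* $J$ if $P(E_n)=\exp\{-(J+o(1))\omega_n\}$.

Let $h_m$ be the smallest positive integer $h$ with $\cos\{\pi/(h+1)\}>1-1/m$. Then $3\le h_m\le m$, where the upper bound follows from $1-\cos x\le x^2/2$. With $k$ and $h$ as in Table 1, put

$$J(u)=\min\{k\,u^\theta,\ h\,2^{-\theta}\},\qquad 1/2<u\le1. \tag{3.1}$$

**Table 1.** The constants in (3.1). The last two columns are for normal covariates and $m=5$, where $h_5=4$.

| Version | Structure | $k$ | $h$ | $J(u)$ | $J(1)$ |
|---|---|---|---|---|---|
| (V1) | CS or AR(1) | 1 | $\infty$ | $u^2$ | $1$ |
| (V2) | CS or AR(1) | 1 | 2 | $\min(u^2,1/2)$ | $1/2$ |
| (V3) | CS | 2 | $\infty$ | $2u^2$ | $2$ |
| (V3) | AR(1) | 2 | $h_m$ | $\min(2u^2,1)$ | $1$ |

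**Theorem 1** (Existence). *Under (C1)–(C4), the event $\{\mathcal S_n=\emptyset\}$ has exponent $J(1)$.*

**Theorem 2** (Selection). *Assume (C1)–(C4) and (2.4), and suppose that $\beta_0$ has a zero component. The event that no $\hat\beta^{(0)}\in\mathcal S_n$ gives $\mathcal A=\mathcal A_0$ has exponent $J\{1-\ell/(1+\gamma)\}$.*

**Theorem 3** (Estimation). *Assume (C1)–(C4). Let $1/2<u<1$ and $\mathcal B=\{\|\beta-\beta_0\|\le n^{u-1}\}$.*

(i) *The event that there is no $\Delta$ for which (2.2) has an admissible solution in $\mathcal B$ has exponent $J(u)$.*

(ii) *Assume also (2.4). The event that there is no $\hat\beta^{(0)}\in\mathcal S_n$ for which (2.2)–(2.3) has an admissible solution in $\mathcal B$ has exponent*

$$J_\ell(u)=\begin{cases}J(u)&\text{in (V1) and (V2)},\\[2pt] \min\Big\{J(u),\ \big(\tfrac{1+u+\ell}{2}\big)^\theta\Big\}&\text{in (V3)}.\end{cases}$$

Each event says that every choice of root fails. The lower bounds on the probabilities therefore hold for every root-finding algorithm. Theorem 3(i) also covers every initial estimator and every data-driven tuning rule, including an oracle that knows $\mathcal A_0$.

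The exponents have a simple interpretation. A residual of size $n^a$ contributes $a^\theta$. It takes $k$ residuals of size $n^u$ to move the root by $n^{u-1}$, and $h$ residuals of size $n^{1/2}$ to push $\hat\alpha$ out of $\mathcal I$. In (V3), one large residual inflates $\hat\phi$ and so drives $\hat\alpha$ toward zero, which cancels its own influence. Two large residuals in the same subject keep $\hat\alpha$ away from zero. Finally, the inflated $\hat\phi$ multiplies the threshold term in (2.2), which explains the extra term in Theorem 3(ii).

## 4. Issues in practical implementation

### 4.1. Tuning parameter selection

By Theorem 1, no choice of $(\lambda,\gamma)$ gives the procedure of Section 2 a failure exponent above $J(1)$. This includes the penalized weighted deviance choice of Li et al. (2013). By Theorem 2, the value $J(1)$ is approached when $\ell$ is fixed and $\gamma$ is large. Thus $J(1)$ is the exact limit on how far the rate of selection consistency can be improved by tuning.

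Theorem 3(ii) adds a restriction that first-order theory does not show. Take normal covariates, the CS structure and (V3). The threshold term lowers the estimation exponent exactly when $\ell<(2\sqrt2-1)u-1$. Avoiding this for all $u<1$ requires $\ell\ge2\sqrt2-2\approx0.83$, whereas (2.4) asks only for $\ell>1/2$.

### 4.2. A safeguarded algorithm

The slow rates come from the equations and not from the model. The familiar device of staying near a preliminary estimator shows this.

*Step 1.* Compute the working independence estimator $\tilde\beta$, the root of $\sum_tS_t(\beta)$. Set $\tilde\beta=0$ if there is no root.

*Step 2.* Use $\tilde\beta$ as the initial estimator in (2.3).

*Step 3.* If (2.2) has an admissible solution within $n^{-1/2}\log n$ of $\tilde\beta$, let $\hat\beta$ be such a solution. Otherwise let $\hat\beta$ be $\tilde\beta$ with the components outside $\mathcal A$ set to zero.

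**Theorem 4.** *Assume (C1)–(C4). There are $c,C>0$ such that $P(\|\tilde\beta-\beta_0\|>\rho)\le Ce^{-cn\rho^2}$ for $0<\rho\le1$. Under (2.4), for $1/2<u<1$ and large $n$, the safeguarded procedure satisfies*

$$P(\mathcal A\ne\mathcal A_0)\le C\exp\{-cn^{1-2\ell/(1+\gamma)}\},\qquad P(\|\hat\beta-\beta_0\|>n^{u-1})\le C\exp(-cn^{2u-1}).$$

*Moreover, $\sqrt n(\hat\beta-\beta_0)_{\mathcal A_0}$ has the same normal limit as for the oracle GEE estimator.*

The first bound also shows that the exponents in Theorems 2 and 3(ii) can be attained without knowing $\beta_0$. At each stage, choose an admissible root whose distance to $\tilde\beta$ is within $1/n$ of the infimum. If $\beta^*$ is any admissible root, the chosen one is within $2\|\tilde\beta-\beta_0\|+\|\beta^*-\beta_0\|+1/n$ of $\beta_0$. It remains to apply Lemma 2 of the Appendix with a slightly smaller $u$.

## 5. Concluding remarks

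Under (C1)–(C4), the conclusions of Li et al. (2013) fail with probabilities that are smaller than every power of $n$ but far from exponentially small. This is consistent with their theorems. Versions (V2), (V3) and (V1) with $\hat\alpha=\alpha_0$ share one limit law, yet their failure exponents can differ.

The results are asymptotic, and for moderate $\tau$ the events concerned are very rare. The exact exponents rely on centered covariates that are independent over time. We have not treated an intercept, serially dependent covariates, $m=2$, or diverging $p$.

## Appendix. Proof of the theorems

Write $L=\log n$, so that $L=o(\omega_n)$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is taken large. An event is *negligible* if its log-probability divided by $\omega_n$ tends to $-\infty$. Put $\bar w=\sum_tw_t(\hat\alpha)$, which lies in $[1,m^2]$ when $\hat\alpha\in\mathcal I$.

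Let $\psi(\beta)=E[x\{\mu(x^T\beta)-\mu(x^T\beta_0)\}]$, so that $ES_t(\beta)=n\psi(\beta)$. For $\beta\in\Theta$ and $j\notin\mathcal A_0$,

$$(\beta-\beta_0)^T\psi(\beta)\ge c\|\beta-\beta_0\|^2,\qquad \|\psi(\beta)\|\le C\|\beta-\beta_0\|,\qquad |\{\Sigma^{-1}\psi(\beta)\}_j|\le C|\beta_j|. \tag{A.1}$$

The first two bounds hold because the Jacobian $E\{\sigma^2(x^T\beta)xx^T\}$ is continuous and positive definite. For the third, put $\eta=x^T\beta$ with $\beta\ne0$. Elliptical symmetry gives $E\{x\mu(\eta)\}=\Sigma\beta\,E\{\eta\mu(\eta)\}/(\beta^T\Sigma\beta)$, and $0\le E\{\eta\mu(\eta)\}\le E\eta^2/4\le C\beta^T\Sigma\beta$. At $\beta=0$ we have $E\{x\mu(\eta)\}=0$.

For $s\ne t$ and every integrable $f$,

$$E\{x_{is}\sigma_{is}(\beta)f(x_{it},y_{it})\}=0. \tag{A.2}$$

Indeed, $E(f\mid X_i)$ depends only on $x_{it}$, while $x_{is}\sigma_{is}(\beta)$ is an odd function of the independent symmetric vector $x_{is}$. The identity remains true with a factor $1\{\|x_{is}\|\le L^2\}$.

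We use the following *root criterion* (Ortega and Rheinboldt, 1970, Theorem 6.3.4). If $\Psi$ is continuous on a closed ball centered at $\beta_0$ and $(\beta-\beta_0)^T\Psi(\beta)\ge0$ on the boundary, then $\Psi$ has a zero in the ball.

We also use a consequence of Bernstein's inequality. For independent $V_i$ with $|V_i|\le B$ and $E|V_i|\le C$,

$$P\Big\{\Big|\sum_{i=1}^n(V_i-EV_i)\Big|>x\Big\}\le2\exp\Big\{-\frac{cx^2}{B(n+x)}\Big\}. \tag{A.3}$$

### A.1. Upper bounds

**Lemma 1.** *Fix $a>0$ and an integer $\kappa\ge1$. The probability that some $\kappa$ distinct observations satisfy $\prod|r_{it}|>n^{\kappa a}$ is at most $\exp\{-(\kappa a^\theta+o(1))\omega_n\}$.*

**Proof.** Put $D_{it}=(x_{it}^T\Sigma^{-1}x_{it})^{1/2}$. Then $|r_{it}|\le e^{\tau D_{it}/2}$, so the event forces $\sum D_{it}>2\kappa aL/\tau$ over these observations. By convexity, $\sum D_{it}^\theta/\theta>\kappa a^\theta\omega_n$. For a fixed set of observations, this sum has the gamma distribution with shape $\kappa p/\theta$ and scale one. A union bound over at most $(nm)^\kappa=e^{o(\omega_n)}$ sets finishes the proof. □

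**Lemma 2.** *Fix $u\in(1/2,1)$, $\ell>0$ and $C_1>0$, and let $\mathcal B=\{\|\beta-\beta_0\|\le n^{u-1}\}$.*

(a) $P(\mathcal S_n\cap\mathcal B=\emptyset)\le\exp\{-(J(u)+o(1))\omega_n\}$.

(b) *Outside an event of probability at most $\exp\{-(J_\ell(u)+o(1))\omega_n\}$, equation (2.2) has an admissible solution in $\mathcal B$ for every $\Delta$ with $\max_{j\in\mathcal A_0}\delta_j\le C_1n^{-\ell}$.*

**Proof.** Fix $0<\varepsilon<(u-1/2)/2$. Call a residual *large* if $|r_{it}|>n^{u-\varepsilon}$. Let $Z^\circ$ and $Q_0^\circ$ be $Z$ and $Q_0$ with the terms containing a large residual removed.

*Step 1: negligible events.* Outside a negligible event, $\max\|x_{it}\|\le L^2$. Then

$$r_{it}(\beta)=\{1+o(1)\}\,r_{it}\quad\text{uniformly in } i,\ t \text{ and }\beta\in\mathcal B. \tag{A.4}$$

Outside a further negligible event,

$$\sup_{\mathcal B}\Big\{\|Z^\circ(\beta)\|+\sum_t\|S_t(\beta)-n\psi(\beta)\|\Big\}\le n^{u-\varepsilon/2},\qquad Q_0^\circ(\beta_0)\le n^{2u-\varepsilon}. \tag{A.5}$$

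To see this, multiply each term by the indicator that its covariate vectors have norm at most $L^2$. By (A.2), the subject contributions to $Z^\circ(\beta)$ then have mean zero. They are bounded by $CL^2n^{u-\varepsilon}$ and have second moments at most $CL^4$. The contributions to $S_t(\beta)$ obey the same bounds and have mean $\psi(\beta)+o(1/n)$.

For fixed $\beta$, Bernstein's inequality bounds the probability of a deviation of order $n^{u-\varepsilon/2}$ by

$$C\exp\{-c\min(n^{2u-1-\varepsilon}L^{-4},\,n^{\varepsilon/2}L^{-2})\}.$$

The truncated sums have Lipschitz constants at most $n^3$ on $\mathcal B$. A net of polynomial size therefore gives the first part of (A.5). The second part follows from (A.3) with $B=mn^{2u-2\varepsilon}$ and $x=n^{2u-\varepsilon}/2$.

*Step 2: admissibility.* We claim that $\hat\alpha(\beta)\in\mathcal I$ throughout $\mathcal B$, outside an event of probability at most $\exp[-\{h(1/2-\varepsilon)^\theta+o(1)\}\omega_n]$. When $h=\infty$, this means a negligible event. For (V1) there is nothing to prove.

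For (V2), use Lemma 1 to exclude a product of two distinct residuals larger than $n^{1-2\varepsilon}$ in absolute value. Apply (A.3), with $x=n/L$, to the truncated products and to their absolute values. By dominated convergence of the truncated means,

$$Q_1(\beta_0)=n|\mathcal E|\{\alpha_0+o(1)\},\qquad \sum_i\sum_{\mathcal E}|r_{is}r_{it}|\le Cn.$$

By (A.4), $\hat\alpha(\beta)=\alpha_0+o(1)$ on $\mathcal B$.

For (V3) with the CS structure,

$$\hat\alpha=c_n\frac{2Q_1}{(m-1)Q_0},\qquad c_n=\frac{n|\mathcal E|-p(m-1)/2}{n|\mathcal E|-p}\in(0,1].$$

Also $Q_0+2Q_1=\sum_i\{\sum_tr_{it}(\beta)\}^2$. This lies strictly between $0$ and $mQ_0$ for every $\beta$, provided that one subject has constant responses and another does not. By (C3), that proviso fails with exponentially small probability. When it holds, $\hat\alpha\in\mathcal I$.

For (V3) with the AR(1) structure, use Lemma 1 to exclude $h$ residuals exceeding $n^{1/2-\varepsilon}$ in absolute value. Let $H$ be the sum of squares of the residuals, at most $h-1$ in number, that do exceed this level. There are three contributions to $Q_1(\beta_0)$.

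- By (A.3), the residuals below the level contribute $(m-1)n\{\alpha_0+o(1)\}$ to $Q_1(\beta_0)$. They contribute $mn\{1+o(1)\}$ to $Q_0(\beta_0)$.
- Products of two residuals above the level contribute at most $H\cos(\pi/h)$ in absolute value. This is because a path with at most $h-1$ vertices has adjacency spectral radius at most $2\cos(\pi/h)$.
- Mixed products contribute $O(n^{1/2-\varepsilon}H^{1/2})=o(n+H)$.

Together with (A.4), this gives

$$\sup_{\mathcal B}|\hat\alpha(\beta)|\le\max\Big\{\alpha_0,\ \frac m{m-1}\cos\frac\pi h\Big\}+o(1).$$

By the definition of $h=h_m$, $\cos(\pi/h)\le1-1/m$. Equality is impossible for $m\ge3$, since the only rational values of the cosine at rational multiples of $\pi$ are $0,\pm1/2,\pm1$ (Niven, 1956). The maximum is thus below one, and the claim follows.

*Step 3: large residuals.* Use Lemma 1 to exclude $k$ large residuals. The excluded event has probability at most $\exp[-\{k(u-\varepsilon)^\theta+o(1)\}\omega_n]$. In (V1) and (V2) we now have $Z=Z^\circ$.

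In (V3), one large residual may remain. Let $M$ be its absolute value at $\beta\in\mathcal B$, with $M=0$ if there is none. Put $Q=Q_0^\circ(\beta)$, which is at most $2n^{2u-\varepsilon}$. Then $|Q_1|\le C(M\sqrt Q+Q)$ and $Q_0=M^2+Q$, so

$$|\hat\alpha|M\le C\,\frac{M^2\sqrt Q+MQ}{M^2+Q}\le C\sqrt Q\le Cn^{u-\varepsilon/2}.$$

Since $\|Z-Z^\circ\|\le CL^2M$, in all three versions we obtain

$$T(\beta,\hat\alpha)=n\bar w\,\psi(\beta)+o(n^u)\quad\text{uniformly on }\mathcal B. \tag{A.6}$$

*Step 4: the root.* By (A.1) and (A.6), $(\beta-\beta_0)^TT\ge cn^{2u-1}$ on the boundary of $\mathcal B$. The root criterion gives an admissible root, and letting $\varepsilon\downarrow0$ proves (a).

For (b), work in the subspace $\{\beta_j=0,\ j\notin\mathcal A\}$, which contains $\beta_0$. The threshold term adds

$$\hat\phi\,d(\hat\alpha)\sum_{j\in\mathcal A}G_j\beta_j(\beta_j-\beta_{0j})\ge-C\hat\phi\,n^{-\ell}n^{u-1}$$

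to the inner product, because the summands with $j\notin\mathcal A_0$ are nonnegative. It therefore suffices that $\hat\phi=o(n^{u+\ell})$ on $\mathcal B$. This is clear in (V1) and (V2).

In (V3), use Lemma 1 once more to exclude a residual exceeding $n^{(1+u+\ell)/2-\varepsilon}$ in absolute value. Then $\hat\phi\le C(M^2+Q)/n=o(n^{u+\ell})$. Letting $\varepsilon\downarrow0$ proves (b). □

### A.2. One outlying subject

Fix $a>0$, an integer $1\le\kappa\le m$, a vector $g\ne0$ and a radius $0<\rho<\min(1,\|g\|/2)$. Fix also positive numbers $f_1,\dots,f_\kappa$, equal to one unless stated otherwise. Let $\Pi_n$ be the event on which the following hold.

1. $y_{1t}=1$ for all $t$.
2. For $t\le\kappa$, $x_{1t}$ is within $\rho$ of $-2(aL+\log f_t)\Sigma\beta_0/\tau^2$. For $t>\kappa$, $x_{1t}$ is within $\rho$ of $g$.
3. The contributions of subjects $2,\dots,n$ to $S_t$, $Z$, $Q_0$ and $Q_1$ are within $\sqrt nL$ of their expectations, uniformly on $\Theta$.

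The summands in item 3 and their derivatives are bounded on $\Theta$ by $Ce^{C\|X_i\|}$, which is square integrable because $\theta>1$. They therefore form Donsker classes (van der Vaart, 1998, Example 19.7), and item 3 has probability tending to one. It is independent of items 1 and 2.

By (C2), each of the first $\kappa$ balls in item 2 has probability $\exp\{-(a^\theta+o(1))\omega_n\}$, and each of the others has a fixed positive probability. By (C3), item 1 has conditional probability at least $e^{-CL}$. Hence

$$P(\Pi_n)\ge\exp\{-(\kappa a^\theta+o(1))\omega_n\}. \tag{A.7}$$

Put

$$q(\beta)=\beta^T\Sigma\beta_0/\tau^2,\qquad z=z(\beta)=n^{aq(\beta)},\qquad \mathcal N=\{\|\beta-\beta_0\|\le L^{-2}\}.$$

In the next lemma the constants do not depend on $n$, $\beta$ or $\rho$.

**Lemma 3.** *On $\Pi_n$ the following hold uniformly over $\beta\in\Theta$.*

(a) *$cz^2\le Q_0\le C(z^2+n)$, and $Q_1\ge cz^2-Cn$ if $\kappa\ge2$. On $\mathcal N$, $z=n^a\{1+o(1)\}$ and $r_{1t}(\beta)=n^af_t\{1+O(\rho)+o(1)\}$ for $t\le\kappa$.*

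(b) *If $\hat\alpha(\beta)\in\mathcal I$, then*

$$\frac{T(\beta,\hat\alpha)}{n\bar w}=\psi(\beta)+\xi\tilde g+O(n^{-1/2}L),\qquad \xi=\frac{\hat\alpha\zeta}{n}, \tag{A.8}$$

*where $\|\tilde g-g\|\le\rho$. Here $cz\le\zeta\le Cz$ if $\kappa<m$, and $\zeta=0$ if $\kappa=m$. Every $\beta\in\mathcal S_n$ satisfies*

$$|\xi|\le C,\qquad\|\beta-\beta_0\|\le C(|\xi|+n^{-1/2}L). \tag{A.9}$$

(c) *Suppose that (V1) is used or that $\kappa\ge2$. Every $\beta\in\mathcal S_n\setminus\mathcal N$ satisfies $z\ge cn^{3/4}$ and $(\beta-\beta_0)^Tg\le C\rho+o(1)$.*

(d) *If $\kappa=k$ and $1/2<a<1$, then every $\beta\in\mathcal N$ with $\hat\alpha(\beta)\in\mathcal I$ has $\xi\ge cn^{a-1}$.*

**Proof.** (a) For $t\le\kappa$ we have $r_{1t}(\beta)=(n^af_t)^{q(\beta)}e^{O(\rho)}$. For $t>\kappa$, both $r_{1t}(\beta)$ and $\sigma_{1t}(\beta)$ lie between two positive constants. The other subjects contribute $O(n)$ to $Q_0$ and $Q_1$. On $\mathcal N$, $q(\beta)=1+O(L^{-2})$. These facts give (a).

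(b) By item 3 and (A.2), the other subjects contribute $n\bar w\psi(\beta)+O(\sqrt nL)$ to $T$. Subject 1 contributes $O(L)$ to each $S_t$. Its terms $x_{1s}\sigma_{1s}r_{1t}$ in $Z$ are of three kinds.

- If $t>\kappa$, the term is $O(L)$.
- If $s,t\le\kappa$, it is again $O(L)$, because $\sigma(\eta)\le e^{\eta/2}$ and $(x_{1s}-x_{1t})^T\beta=O(1)$.
- The terms with $t\le\kappa<s$ sum to a convex combination $\tilde g$ of the $x_{1s}$, $s>\kappa$, times a positive factor of exact order $z$. In both structures there is such a term if and only if $\kappa<m$.

This proves (A.8), with $\tilde g=g$ when $\kappa=m$. At a root, the left side of (A.8) vanishes, and (A.9) follows from (A.1) and $\|\tilde g\|\ge\|g\|/2$.

(c) By (A.9), a root outside $\mathcal N$ has $|\xi|>n^{-1/4}$. Since $|\hat\alpha|<1$, this gives $z\ge cn^{3/4}$. Then $\hat\alpha>0$, by (a) or by (V1), and so $\xi>n^{-1/4}$. Take the inner product of (A.8) with $\beta-\beta_0$. By (A.1), $\xi(\beta-\beta_0)^T\tilde g\le Cn^{-1/2}L$. Dividing by $\xi$ proves (c).

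(d) Since $k<m$, it suffices to show that $\hat\alpha\ge c$ on $\mathcal N$. This is trivial in (V1). In (V2), subject 1 contributes $O(n^a)=o(n)$ to $Q_1$, so $\hat\alpha=\alpha_0+o(1)$ by item 3. In (V3), it follows from (a), because $\kappa=2$ and $z^2/n\to\infty$. □

### A.3. Completion of the proofs

In each lower bound below, $\varepsilon>0$ is fixed first and $\rho$ is then chosen small. We show that $\Pi_n$ implies the failure event, apply (A.7), and let $\varepsilon\downarrow0$.

**Proof of Theorem 1.** The upper bound on the probability follows from Lemma 2(a) by letting $u\uparrow1$. There are two lower bounds, one for each term of $J(1)$.

*The term $k$.* This is needed only in (V1) and (V3), since $h2^{-\theta}<k$ in (V2). Take $\kappa=k$, $a=1+\varepsilon$ and $g=-\Sigma\beta_0$, and suppose that $\beta\in\mathcal S_n$. Whether or not $\beta\in\mathcal N$, Lemma 3(c) gives $q(\beta)\ge1-C\rho-o(1)$. Thus $z\ge n^{1+\varepsilon/2}$. We have $\hat\alpha\ge c$, by (V1) or by Lemma 3(a). Hence $\xi\ge cn^{\varepsilon/2}$, which contradicts (A.9). So $\mathcal S_n=\emptyset$ on $\Pi_n$.

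*The term $h2^{-\theta}$, for finite $h$.* Take $\kappa=h$, $a=1/2+\varepsilon<5/8$ and $g=\Sigma\beta_0$. By Lemma 3(c), a root outside $\mathcal N$ would have both $z\ge cn^{3/4}$ and $q(\beta)\le1+C\rho+o(1)$. This is impossible for small $\rho$. It remains to show that

$$\hat\alpha(\beta)>1\quad\text{for all }\beta\in\mathcal N. \tag{A.10}$$

In (V2), Lemma 3(a) gives $\hat\alpha\ge cn^{2\varepsilon}-C$.

In (V3) with the AR(1) structure, choose $f_t=\sin\{\pi t/(h+1)\}$. Then $\sum_{t<h}f_tf_{t+1}=\cos\{\pi/(h+1)\}\sum_{t\le h}f_t^2$. The first $h$ residuals of subject 1 dominate both $Q_0$ and $Q_1$, so

$$\hat\alpha(\beta)=\frac m{m-1}\cos\frac\pi{h+1}+O(\rho)+o(1)>1.$$

This proves (A.10), and again $\mathcal S_n=\emptyset$ on $\Pi_n$. □

**Proof of Theorem 2.** Put $u=1-\ell/(1+\gamma)$, which lies in $(1/2,1)$. The selection threshold is then $n^{u-1}$. Any root within $n^{u-1}$ of $\beta_0$ selects $\mathcal A_0$, so Lemma 2(a) gives the upper bound on the probability.

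The failure event contains $\{\mathcal S_n=\emptyset\}$. Theorem 1 therefore accounts for the term $h2^{-\theta}$.

For the term $ku^\theta$, fix $j\notin\mathcal A_0$ and let $e_j$ be the $j$th unit vector. Take $\kappa=k$, $a=u+\varepsilon<1$ and $g=\Sigma e_j$. Suppose that $\beta\in\mathcal S_n$ has $|\beta_j|\le n^{u-1}$. Multiply (A.8) by $\Sigma^{-1}$ and take the $j$th component. Since $(\Sigma^{-1}\tilde g)_j\ge1/2$ for small $\rho$, the third bound in (A.1) gives $|\xi|\le Cn^{u-1}$.

By (A.9), it follows that $\beta\in\mathcal N$. Lemma 3(d) then gives $\xi\ge cn^{u-1+\varepsilon}$, a contradiction. Thus on $\Pi_n$ every element of $\mathcal S_n$ selects the inactive variable $j$. □

**Proof of Theorem 3.** (i) The upper bound on the probability is Lemma 2(a). Since $\mathcal B\subset\mathcal N$, (A.10) gives the term $h2^{-\theta}$.

For the term $ku^\theta$, fix $j\in\mathcal A_0$. Take $\kappa=k$, $a=u+\varepsilon<1$ and $g=\mathrm{sgn}(\beta_{0j})e_j$. Suppose that $\beta\in\mathcal B$ is an admissible solution for some $\Delta$. Then $\beta_j$ is nonzero and has the sign of $\beta_{0j}$, so $j\in\mathcal A$. By (A.1), (A.8) and Lemma 3(d),

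$$\mathrm{sgn}(\beta_{0j})\,T_j(\beta,\hat\alpha)\ge cn^{u+\varepsilon}-Cn^u>0.$$

The threshold term in the $j$th equation of (2.2) is zero or has the same sign. That equation therefore cannot hold.

(ii) By Lemma 2(a), outside an event of exponent at least $J(u)$ there is a $\hat\beta^{(0)}\in\mathcal S_n\cap\mathcal B$. It gives $\hat\delta_j\le Cn^{-\ell}$ for $j\in\mathcal A_0$. Lemma 2(b) now yields the upper bound on the probability.

The failure event contains the event in (i), so only the extra term in (V3) remains. Take $\kappa=1$, $a=(1+u+\ell)/2+\varepsilon>1$ and any $g\neq0$. On $\mathcal B$ we have $Q_0\ge cn^{2a}$ and $|Q_1|\le Cn^a$. Consequently

$$\hat\alpha=O(n^{-a}),\qquad d(\hat\alpha)\to1,\qquad\hat\phi\ge cn^{2a-1},$$

and (A.8) gives $T=O(n^u)$ on $\mathcal B$.

Fix $j\in\mathcal A_0$. A solution in $\mathcal B$ requires $j\in\mathcal A$. Since $\hat\beta^{(0)}\in\Theta$, we then have $G_j\ge\hat\delta_j\ge cn^{-\ell}$. The threshold term in the $j$th equation is thus at least $cn^{2a-1-\ell}=cn^{u+2\varepsilon}$ in absolute value. It cannot be cancelled by $T_j$. □

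**Proof of Theorem 4.** On $\{\|\beta-\beta_0\|\le1\}$, the Jacobian of $\sum_tS_t$ is at least $c\sum_{i,t}x_{it}x_{it}^T1\{\|x_{it}\|\le1\}$. By Hoeffding's inequality, this is at least $c'nI_p$ outside an event of probability $Ce^{-cn}$.

The vector $\sum_tS_t(\beta_0)$ is a sum of $n$ independent, centered, subexponential vectors. By Bernstein's inequality, its norm is at most $c'n\rho$ outside an event of probability $Ce^{-cn\rho^2}$. The root criterion then gives a root within $\rho$ of $\beta_0$. It is unique by strict concavity of the independence log-likelihood. This proves the first bound.

Taking $\rho=n^{-\ell/(1+\gamma)}$ gives the selection bound. If $\|\tilde\beta-\beta_0\|\le n^{u-1}/2$, then $\mathcal A\supset\mathcal A_0$, and either output of Step 3 is within $n^{u-1}$ of $\beta_0$. This gives the estimation bound.

For the limit law, let $\alpha_*$ be the fixed value in (V1) and $\alpha_0$ otherwise. With probability tending to one, $\mathcal A=\mathcal A_0$, $\max_{j\in\mathcal A_0}G_j\le Cn^{-\ell}$ and $\|\tilde\beta-\beta_0\|\le n^{-1/2}L/2$. By the Donsker property and (A.2), uniformly on $\{\|\beta-\beta_0\|\le2n^{-1/2}L\}$,

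$$\hat\alpha=\alpha_*+o_P(1),\qquad\hat\phi=1+o_P(1),\qquad T(\beta,\hat\alpha)=T(\beta_0,\alpha_*)+n\bar w\,\Gamma(\beta-\beta_0)+o_P(\sqrt n),$$

where $\Gamma=E\{\sigma^2(x^T\beta_0)xx^T\}$.

Apply the root criterion with radius $n^{-1/2}L/2$ in the subspace of $\mathcal A_0$. It shows that the first alternative of Step 3 occurs with probability tending to one. Any solution chosen there satisfies

$$\sqrt n(\hat\beta-\beta_0)_{\mathcal A_0}=-\Big\{\sum_tw_t(\alpha_*)\,\Gamma_{\mathcal A_0\mathcal A_0}\Big\}^{-1}n^{-1/2}\,T_{\mathcal A_0}(\beta_0,\alpha_*)+o_P(1).$$

The oracle GEE estimator has the same expansion, and the central limit theorem completes the proof. □
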